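# The Exact Convergence Rate of Federated Learning over Unreliable Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines the worst-case convergence rate, including its leading constant, of Federated Learning (FL) over a network with failing links and few channels, when the server reuses the latest upload of every absent client. We prove an upper bound for smooth non-convex losses and an asymptotically equal lower bound that holds for every constant step size. Three design questions are then settled. First, age-based scheduling is optimal among all data-independent causal policies that starve no client. Its gain over random scheduling is at most √2, and it can approach this value even when almost all links fail. Second, a fixed momentum weight leaves the constant unchanged. Last, whenever links can fail, a server that averages its stored uploads slowly attains a strictly smaller constant than any of these policies can deliver.**

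***Index Terms*—Federated learning, unreliable links, age of update, momentum, worst-case analysis.**

## I. Introduction

In wireless FL, a server trains a model with $K$ clients, of which only a few can upload in each round. Some clients have no working link, and the others compete for $N$ channels. A common remedy is to store the latest upload of each client and reuse it until a new one arrives. Every client is then represented in every step, but the same sampling error is applied many times. How much this costs, and how much scheduling or momentum can recover, cannot be decided by comparing upper bounds.

### A. Related Works

Our starting point is the work of Feng *et al.* [1], in which each link works with probability $p$ and each selected client takes $H$ local steps. For $L$-smooth losses with gradients bounded by $C$ and initial gap $\Delta$, their main theorem states that random scheduling with step size $1/(H\sqrt T)$ gives

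$$\min_{t<T}\mathbb E\|\nabla f(w_t)\|^2\le\frac{\Delta+LC^2\big(\frac{1-\beta}{\beta H}+\frac32\big)}{\beta\sqrt T}+\frac{C^2}{\beta T}.\tag{1}$$

Here $\beta\le\min\{p,N/K\}$ is the probability that a given client is served in a round. They also give upper bounds with momentum and, for $p\approx1$, under the age-based policy of [2].

The update rule descends from SAG [3] and was studied as MIFA in [4]. For strongly convex losses, the leading term in [4] depends on the mean staleness. The non-convex result there needs Lipschitz Hessians, almost surely bounded noise, and a deterministic bound on the staleness of each client. FedSUM [5], whose basic version replaces the local steps by a minibatch, removes these assumptions. For gradient variance $\sigma^2$, its leading term is

$$30\sqrt{(1+\tau_{\rm avg})L\Delta\sigma^2/(KHT)},$$

where $\tau_{\rm avg}$ is the time average of the *largest* staleness among the clients. Under random scheduling with small $\beta$, this quantity is of order $\beta^{-1}\log K$. SCAFFOLD [6] and FedVARP [7] use different update rules and obtain linear speedup under uniform sampling. None of these results identifies the leading constant, which is where random and age-based scheduling turn out to differ.

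Oldest-first scheduling is known to minimize the age of information in several symmetric networks [8]–[10], and the variance of the time between selections was proposed as an FL design criterion in [11]. For ordinary SGD, the classical non-convex upper bound is due to [12], and lower bounds of the same order appear in [13].

### B. Research Objectives and Contributions

We aim to replace (1) by an asymptotic equality. For equally weighted clients, we show that the worst-case error with the best constant step size is

$$(1+o(1))\sqrt{\frac{2L\Delta\sigma^2M}{KHT}},\qquad M=1+2\times(\text{steady-state mean staleness}).\tag{2}$$

Our contributions are as follows.

- We prove (2) through a finite-horizon upper bound and a matching lower bound. Bounded gradients are not needed. If the stochastic gradients are bounded by $C$, as in [1], then (2) holds with $\sigma=C$. Random scheduling has $M=(2-\beta)/\beta$, so (1) asymptotically exceeds the true value by a factor of at least $\sqrt K/\beta$.
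- We determine $M$ under age-based scheduling for all $K$, $N$ and $p$, and prove that no fair causal policy has a smaller leading constant. The benefit is governed by $N/(pK)$, rather than by $p$ alone.
- We prove that heavy-ball and Nesterov momentum with any fixed weight also satisfy (2).
- We show that a slowly averaged memory achieves (2) as an upper bound with $M$ replaced by $1/\beta$. This is a strict improvement for every $p<1$.

The upper bound uses virtual iterates, a technique from [14], [15]. Our virtual iterate absorbs the lifetime noise of an upload at the moment it arrives. The lower bound pairs a constant slope with an orthogonal noisy direction, an idea used for SGD in [13].

Section II describes the system and Section III states the results. Section IV evaluates the constants, and Section V concludes. The longer proofs are in the Appendix.

## II. System Model

The server minimizes

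$$f(w)=\sum_{k=1}^K\lambda_kf_k(w),\qquad\lambda_k>0,\quad\sum_k\lambda_k=1,\tag{3}$$

where $f_k$ is the loss of client $k$. We write $\|\lambda\|^2=\sum_k\lambda_k^2$, which equals $1/K$ for equal weights. Training follows the procedure of [1], with the memory initialized to zero.

> **Algorithm 1: FL with stored uploads**
>
> Set $g^{(k)}=0$ for all $k$. For $t=0,\dots,T-1$:
>
> 1. The server selects a set $S_t$ of clients and sends them $w_t$.
> 2. Each $k\in S_t$ sets $w^{(k)}_{t,0}=w_t$ and computes $w^{(k)}_{t,i+1}=w^{(k)}_{t,i}-\eta\nabla f_k(w^{(k)}_{t,i};\xi_{k,t,i})$ for $0\le i<H$.
> 3. Each $k\in S_t$ uploads $u_{k,t}=\frac1H\sum_{i<H}\nabla f_k(w^{(k)}_{t,i};\xi_{k,t,i})$, which overwrites $g^{(k)}$.
> 4. The server forms $g_t=\sum_k\lambda_kg^{(k)}$ and sets $w_{t+1}=w_t-\eta Hg_t$.

To cover momentum at the same time, we analyze the more general server step

$$w_{t+1}=w_t-\alpha\sum_{j=0}^tc_jg_{t-j}.\tag{4}$$

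Here $c_j\ge0$, $c_0>0$, $\sum_{j\ge0}c_j=1$ and $\mu:=\sum_jjc_j<\infty$, and $\alpha/(\eta H)\ge1$ is a fixed ratio. Algorithm 1 has $c_0=1$, $\mu=0$ and $\alpha=\eta H$.

Each link works with probability $p\in(0,1]$, independently across clients and rounds. A *causal policy* selects at most $N$ connected clients. It may use the present and past link states, its own past choices and independent randomness, but not the data or the uploads. Define

$$d(j)=\mathbb E\min\{N,\mathrm{Bin}(j,p)\},\qquad\beta=d(K)/K.\tag{5}$$

### A. Random Scheduling (RS)

The server serves all connected clients if there are at most $N$. Otherwise it serves $N$ of them, chosen uniformly.

### B. Age-Based Scheduling (ABS)

The server serves all connected clients if there are at most $N$. Otherwise it serves the $N$ connected clients that have waited longest, breaking ties uniformly at random.

## III. Analysis

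### A. Preliminaries

*1) Parameter Staleness:* Let $r_k(t)$ be the last round up to $t$ in which client $k$ was served, with $r_k(t)=-1$ if there is none. Its staleness is $\tau_k(t)=t-r_k(t)$. The quantity that determines the rate is

$$\Lambda_t=\sum_k\lambda_k^2\big(1+2\,\mathbb E\tau_k(t)\big),\qquad\bar\Lambda_T=\frac1T\sum_{t<T}\Lambda_t.\tag{6}$$

We call a schedule $(S_t)_{t\ge0}$ *$D$-fair* if, for all $k$, $s\ge-1$ and $l\ge1$,

$$\mathbb P\big(k\notin S_{s+1}\cup\dots\cup S_{s+l}\mid S_0,\dots,S_s\big)\le\rho_l:=\min\{1,e^{1-l/D}\}.\tag{7}$$

It is *fair* if this holds for some finite $D$. By repeated use of Markov's inequality, fairness is equivalent to a uniform bound on the expected waiting time of every client after every history.

*2) Assumptions:*

**Assumption 1:** *Each $\nabla f_k$ is $L$-Lipschitz, and $f(w_0)-\inf f\le\Delta$.*

**Assumption 2:** *The samples $\xi_{k,t,i}$ are independent of one another and of the schedule. For all $k$ and $w$, the estimate $\nabla f_k(w;\xi)$ is unbiased and has variance at most $\sigma^2$.*

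**Assumption 3:** *For all $w$, $\sum_k\lambda_k\|\nabla f_k(w)-\nabla f(w)\|^2\le\zeta^2$.*

The proofs in [1] apply the gradient bound $C$ to the stochastic gradients. We therefore define the *bounded class* by Assumption 1, independent unbiased sampling, and $\|\nabla f_k(w;\xi)\|\le C$. It satisfies Assumptions 2 and 3 with $\sigma=\zeta=C$.

We write $\sigma_H=\sigma/\sqrt H$ and $F_0=\sum_k\lambda_k\|\nabla f_k(w_0)\|^2$, and note that $F_0\le2L\Delta+\zeta^2$. We set $\theta=\eta H$ if $H>1$, and $\theta=0$ if $H=1$.

*3) Worst-Case Error:* Fix the network, the policy, the weights, $H$, the coefficients $c_j$, and constants $L,\Delta,\sigma>0$ and $\zeta\ge0$. Define

$$\mathcal E_T=\inf_{\eta>0}\ \sup\ \min_{0\le t<T}\mathbb E\|\nabla f(w_t)\|^2,\tag{8}$$

where the supremum is over all problems, in any dimension, that satisfy Assumptions 1–3.

### B. Convergence Analysis

The first two theorems hold for every fair schedule, including those produced by unequal or bursty links.

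**Theorem 1:** *Let Assumptions 1–3 hold, let the schedule be $D$-fair, and suppose that $\varepsilon:=\alpha L(1+3D+\mu)\le1/10$. Then $G^2:=\frac1T\sum_{t<T}\mathbb E\|\nabla f(w_t)\|^2$ satisfies*

$$(1-7\varepsilon)G\le\sqrt{\frac{\Delta}{\alpha T}+\frac{\alpha L\sigma_H^2\bar\Lambda_T}{2}}+7\varepsilon\sigma_H\|\lambda\|+5\theta L(\zeta+\sigma_H)+4\sqrt{\frac{DF_0}{T}}.\tag{9}$$

*Assumption 3 is not needed when $H=1$.*

*Proof:* See Appendix A. □

For $\alpha$ of order $T^{-1/2}$, the first term in (9) is of order $T^{-1/4}$ and the others are $O(T^{-1/2})$. Our main result shows that the first term is exact.

**Theorem 2:** *For a fair schedule, let $\Lambda_-=\liminf_t\Lambda_t$ and $\Lambda_+=\limsup_t\Lambda_t$. Then*

$$\sqrt{2L\Delta\sigma_H^2\Lambda_-}\le\liminf_{T\to\infty}\sqrt T\,\mathcal E_T\le\limsup_{T\to\infty}\sqrt T\,\mathcal E_T\le\sqrt{2L\Delta\sigma_H^2\Lambda_+}.\tag{10}$$

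*The same holds with $\sigma=C$ if the supremum in (8) is taken over the bounded class. It also holds if the minimum over $t$ is replaced by the average.*

*Proof:* See Appendix B. □

To interpret (6), consider an upload that stays in memory for $X$ rounds. Its error is applied $X$ times, so its variance is multiplied by $X^2=\sum_{\tau=0}^{X-1}(1+2\tau)$.

*1) FL under RS Policy:*

**Lemma 1:** *RS is $(1/\beta)$-fair, and $\Lambda_t$ increases to $\|\lambda\|^2M_R$, where $M_R=(2-\beta)/\beta$.*

*Proof:* By symmetry, each client is served with probability $\beta$, independently across rounds. The probability in (7) is therefore $(1-\beta)^l$, and $\mathbb E\tau_k(t)=\sum_{l=1}^{t+1}(1-\beta)^l$. □

Together with Theorem 2, this gives the sharp form of (1).

**Theorem 3:** *Under RS,*

$$\lim_{T\to\infty}\sqrt T\,\mathcal E_T=\sqrt{\frac{2(2-\beta)L\Delta\sigma^2\|\lambda\|^2}{\beta H}}.\tag{11}$$

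There is also an improvement at finite horizons.

**Corollary 1:** *For equal weights and $\alpha=\eta H\le\beta/(40L)$, Algorithm 1 under RS satisfies, with an absolute implied constant,*

$$G^2=O\Big(\frac\Delta{\alpha T}+\frac{\alpha L\sigma^2}{\beta KH}+\theta^2L^2(\zeta^2+\sigma_H^2)+\frac{F_0}{\beta T}\Big).\tag{12}$$

*Proof:* Square (9), and use $\bar\Lambda_T\le2/(\beta K)$ and $\varepsilon\le4\alpha L/\beta\le1/10$. □

On the bounded class, with the step size of [1] and $T\ge(40L/\beta)^2$, the bound (12) becomes

$$O\Big(\frac{\Delta+LC^2/(\beta KH)}{\sqrt T}+\frac{(L^2+1/\beta)C^2}{T}\Big).$$

When $\beta\approx N/K$, the leading term of (1) grows quadratically in $K$, whereas ours does not grow with $K$. Compared with [5], optimizing (12) also removes the factor $\sqrt{\log K}$ from the leading term.

*2) FL under ABS Policy:* The staleness under ABS is described by a single decreasing Markov chain,

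$$J_0=K,\qquad J_{l+1}=J_l-\min\{N,\mathrm{Bin}(J_l,p)\}.\tag{13}$$

Define

$$M_A=1+\frac2K\sum_{l\ge1}\mathbb EJ_l.\tag{14}$$

**Lemma 2:** *ABS is $(1/\beta)$-fair, and $\mathbb P(\tau_k(t)\ge l)=\mathbb EJ_l/K$ for $1\le l\le t+1$. Hence $\Lambda_t$ increases to $\|\lambda\|^2M_A$. For every $t$, ABS minimizes $\sum_k\mathbb E\tau_k(t)$ over all causal policies.*

*Proof:* See Appendix C. □

The last statement is the analogue, for this network, of the age-optimality results in [8]–[10]. It implies that Corollary 1 also holds under ABS. The next lemma evaluates $M_A$.

**Lemma 3:** *We have $1/\beta\le M_A\le M_R$, and the first inequality is strict if $p<1$. Moreover, let*

$$\chi=\frac N{pK},\qquad\beta_0=\min\Big\{p,\frac NK\Big\},\qquad M_0=\frac{1+\min\{\chi,1\}^2}{\beta_0},\qquad\delta_N=\frac1{\sqrt{2N}}.$$

*Then $(1-\delta_N)\beta_0\le\beta\le\beta_0$, and*

$$M_0-1\le M_A\le\frac{M_0+\delta_N}{1-\delta_N}.\tag{15}$$

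*Proof:* See Appendix D. □

Because Theorem 2 is two-sided, combining it with Lemma 2 turns optimality for staleness into optimality for learning.

**Theorem 4:** *Under ABS, for all $K$, $N$ and $p$,*

$$\lim_{T\to\infty}\sqrt T\,\mathcal E_T=\sqrt{\frac{2M_AL\Delta\sigma^2\|\lambda\|^2}{H}}.\tag{16}$$

*For equal weights, every fair causal policy has $\liminf_T\sqrt T\,\mathcal E_T$ at least this large.*

Lemma 3 now quantifies the gain.

**Corollary 2:** *The ratio of the errors under RS and ABS tends to $\sqrt{M_R/M_A}\in[1,\sqrt{2-\beta}]$. Along any sequence of networks with $N\to\infty$ and $\beta\to0$,*

$$\frac{M_R}{M_A}=\frac{2+o(1)}{1+\min\{\chi,1\}^2}.\tag{17}$$

**Remark 1:** *Corollary 1 of [1] states that RS and ABS perform similarly when $p\ll1$. By (17), the relevant condition is $p\lesssim N/K$. When $N/K\ll p\ll1$, ABS asymptotically halves the number of rounds needed for a given accuracy.*

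**Remark 2:** *Fairness cannot simply be dropped from Theorem 4. Take $K=3$, $N=2$, $p=1$, $H=1$ and $\zeta=0$. ABS gives $\Lambda_t=5/9$. Ignoring the third client gives SGD with two fresh samples per round, for which the corresponding value is $1/2$.*

### C. Federated Momentum Learning in Unreliable Networks

The text of [1] describes heavy-ball momentum, while its proof analyzes Nesterov's recursion. For a weight $\gamma\in[0,1)$, both have the form (4) with $\alpha=\eta H/(1-\gamma)$.

- The heavy-ball method sets $v_t=\gamma v_{t-1}+g_t$ and $w_{t+1}=w_t-\eta Hv_t$, with $v_{-1}=0$. It has $c_j=(1-\gamma)\gamma^j$ and $\mu=\gamma/(1-\gamma)$.
- Nesterov's method sets $v_{t+1}=w_t-\eta Hg_t$ and $w_{t+1}=v_{t+1}+\gamma(v_{t+1}-v_t)$, with $v_0=w_0$. It has $c_0=1-\gamma^2$, $c_j=(1-\gamma)\gamma^{j+1}$ for $j\ge1$, and $\mu=\gamma^2/(1-\gamma)$.

The bounds in (10) do not involve the coefficients $c_j$, which proves the following.

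**Corollary 3:** *For either method and every fixed $\gamma\in[0,1)$, the limits (11) and (16) are the same as without momentum.*

At a fixed $\eta$, momentum enlarges the effective step and may therefore speed up training. Once $\eta$ is tuned, it brings no worst-case gain to leading order.

### D. Removing the Cost of Reuse

Synchronous SGD with $\beta K$ fresh uploads per round corresponds to $M=1/\beta$ in (2). By Lemma 3 and Theorem 4, no fair causal policy reaches this value when $p<1$. A different server rule does. Starting from $h_{k,0}=0$, and with $\alpha=\eta H$, let

$$\begin{aligned}g_t&=\sum_k\lambda_kh_{k,t}+\frac1\beta\sum_{k\in S_t}\lambda_k(u_{k,t}-h_{k,t}),\qquad w_{t+1}=w_t-\alpha g_t,\\h_{k,t+1}&=h_{k,t}+\omega\,\mathbf 1\{k\in S_t\}(u_{k,t}-h_{k,t}).\end{aligned}\tag{18}$$

The rule itself is known. For $\omega=1$ it is FedVARP [7], and a memory rate $\omega<1$ is used in DIANA [16] and, with partial participation, in [17]. It needs the same communication and storage as Algorithm 1. Our contribution is the constant, and the strict separation that follows from Theorem 4.

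**Theorem 5:** *Run (18) under RS with $\omega=T^{-1/3}$ and $\alpha=\sqrt{2\beta\Delta/(L\sigma_H^2\|\lambda\|^2T)}$. Uniformly over Assumptions 1–3,*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(w_t)\|^2\le(1+o(1))\sqrt{\frac{2L\Delta\sigma^2\|\lambda\|^2}{\beta HT}}.\tag{19}$$

*For equal weights and $p<1$, this constant is strictly below that of Algorithm 1 under every fair causal policy, with the best constant step size and any fixed momentum weight.*

*Proof:* See Appendix E. □

## IV. Numerical Results

This section evaluates the formulas above and reports no training experiments. Table I lists $\beta M$ in the limit of Corollary 2. This is the number of rounds needed for a small target error, relative to synchronous SGD with $\beta K$ uploads per round.

**Table I: Relative number of rounds**

| $\chi=N/(pK)$ | $\to0$ | $0.25$ | $0.5$ | $0.75$ | $\ge1$ |
|---|---|---|---|---|---|
| RS, with or without momentum | 2 | 2 | 2 | 2 | 2 |
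| ABS, with or without momentum | 1 | 1.06 | 1.25 | 1.56 | 2 |
| Rule (18), upper bound | 1 | 1 | 1 | 1 | 1 |

For a finite example, take $K=10^5$, $N=200$ and $p=0.01$. Lemma 3 gives $M_A\le548$ and $M_R\ge999$. Thus ABS asymptotically needs at most 55% of the rounds of RS, although 99% of the links fail.

The unreliable-link experiments of [1] use $K=100$ and $p=0.1$, so $\chi\ge1$ for $N\ge10$. The absence of a scheduling gain in those experiments is consistent with (17).

## V. Conclusion

We have found the exact leading term of the worst-case error of FL with stored uploads. It shows that ABS is the best fair policy for equally weighted clients, that its gain over RS is at most $\sqrt2$, and that fixed momentum adds nothing to leading order. The remaining cost of reuse can be removed at the server.

The equalities are asymptotic in $T$ for a fixed network. The lower bound concerns the iteration (4) with a constant step size, rather than all algorithms. Time-varying steps, momentum weights that depend on $T$, and data-dependent scheduling remain open.

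## Appendix

For a random vector $X$, let $|X|_q=(\mathbb E\|X\|^q)^{1/q}$. For a sequence, let $[\![X]\!]=(\frac1T\sum_{t<T}|X_t|_2^2)^{1/2}$, so that $G=[\![\nabla f(w)]\!]$. All second moments below are finite, because the gradients grow at most linearly.

Comparison with an integral gives $\sum_{l\ge1}\rho_l\le2D$ and $\sum_{l\ge1}\sqrt{\rho_l}\le3D$. Since $\tau_k(t)=\sum_{l\ge1}\mathbf 1\{\tau_k(t)\ge l\}$,

$$|\tau_k(t)|_q\le\sum_{l\ge1}\rho_l^{1/q}<\infty,\qquad|\tau_k(t)|_2\le3D.\tag{20}$$

Set $w_{-1}=w_0$. The increment $w_{s+1}-w_s$ is part of $w_t-w_{r_k(t)}$ exactly when $k$ is unserved in rounds $s+1,\dots,t$. This increment depends only on $S_0,\dots,S_s$ and on the samples, which are independent of the schedule. Hence (7) and Minkowski's inequality give

$$|w_t-w_{r_k(t)}|_q\le\sum_{s=0}^{t-1}\rho_{t-s}^{1/q}\,|w_{s+1}-w_s|_q.\tag{21}$$

### A. Proof of Theorem 1

Write $a=\alpha L$ and $\bar\sigma=\sigma_H\|\lambda\|$. Note that $\theta L\le a\le\varepsilon\le1/10$.

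*Step 1: One upload.* Decompose $u_{k,r}=\nabla f_k(w_r)+b_{k,r}+\nu_{k,r}$, where

$$b_{k,r}=\frac1H\sum_{i<H}\big(\nabla f_k(w^{(k)}_{r,i})-\nabla f_k(w_r)\big)$$

and $\nu_{k,r}$ is the average of the $H$ sampling errors.

Condition on the entire schedule, on all samples before round $r$, and on the other clients' samples in round $r$. The $H$ errors are martingale differences, so $\nu_{k,r}$ has mean zero and second moment at most $\sigma_H^2$. In particular, distinct $\nu_{k,r}$ are orthogonal given the schedule.

Let $H>1$, and let $x$ be the largest conditional $L^2$ norm of $w^{(k)}_{r,i}-w_r$ over $i<H$. Summing the local steps gives $x\le\theta\|\nabla f_k(w_r)\|+\theta Lx+\theta\sigma_H$. The conditional $L^2$ norm of $b_{k,r}$ is at most $Lx$, and hence at most

$$2\theta L\big(\|\nabla f_k(w_r)\|+\sigma_H\big).\tag{22}$$

For $H=1$ we have $b_{k,r}=0$, so (22) holds as well.

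*Step 2: The stored average.* Put $\nu_{k,-1}=0$ and $b_{k,-1}=-\nabla f_k(w_0)$. Then $g_t=\nabla f(w_t)+e_t+n_t$, where

$$n_t=\sum_k\lambda_k\nu_{k,r_k(t)},\qquad e_t=\sum_k\lambda_k\big(\nabla f_k(w_{r_k(t)})-\nabla f_k(w_t)+b_{k,r_k(t)}\big).\tag{23}$$

Orthogonality gives $[\![n]\!]\le\bar\sigma$.

Let $Q_t$ be the right side of (21) for $q=2$. We have $|\nabla f_k(w_{r_k(t)})|_2\le|\nabla f_k(w_t)|_2+LQ_t$. Assumption 3 gives $\sum_k\lambda_k|\nabla f_k(w_t)|_2\le|\nabla f(w_t)|_2+\zeta$. Also, $\mathbb P(r_k(t)=-1)\le\rho_{t+1}$. Combining these facts with (22),

$$|e_t|_2\le2LQ_t+2\theta L\big(|\nabla f(w_t)|_2+\zeta+\sigma_H\big)+\sqrt{\rho_{t+1}F_0}.$$

Young's convolution inequality, applied to (21) and to (4), gives $[\![Q]\!]\le3D\alpha[\![g]\!]$. Therefore

$$[\![e]\!]\le6aD[\![g]\!]+2aG+R,\qquad R:=2\theta L(\zeta+\sigma_H)+\sqrt{2DF_0/T}.\tag{24}$$

Since $[\![g]\!]\le G+\bar\sigma+[\![e]\!]$ and $2a+6aD\le1/5$, it follows that

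$$[\![g]\!]\le P:=1.25\,(G+\bar\sigma+R).\tag{25}$$

*Step 3: The virtual iterate.* For $k\in S_r$, let $X_{k,r}$ be the number of rounds $t<T$ with $r_k(t)=r$. This lifetime depends only on the schedule. Define

$$m_r=\sum_{k\in S_r}\lambda_kX_{k,r}\nu_{k,r},\qquad z_0=w_0,\qquad z_{t+1}=z_t-\alpha\big(\nabla f(w_t)+e_t+m_t\big).$$

During a lifetime of length $X$, the staleness takes the values $0,\dots,X-1$. Since $X^2=\sum_{\tau<X}(1+2\tau)$, orthogonality gives

$$[\![m]\!]^2\le\sigma_H^2\bar\Lambda_T.\tag{26}$$

Summing the recursions for $w$ and $z$, we obtain

$$\frac{w_t-z_t}{\alpha}=\sum_{r<t}\sum_{k\in S_r}\lambda_k\big(X_{k,r}-(t-r)\big)_+\nu_{k,r}+\sum_{s<t}\Big(\sum_{j\ge t-s}c_j\Big)g_s.$$

For one upload, $\sum_{t>r}(X-(t-r))_+^2=\sum_{\tau<X}\tau^2$. By orthogonality and (20), the first sum therefore has sequence norm at most $3D\bar\sigma$. The second sum is a convolution with total weight $\mu$. Thus

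$$Z:=L[\![w-z]\!]\le3aD\bar\sigma+a\mu[\![g]\!].$$

Together with (24) and (25), this gives

$$W:=[\![e]\!]+Z\le3\varepsilon P+R\le3.75\,\varepsilon(G+\bar\sigma)+1.375R.\tag{27}$$

*Step 4: Descent.* Given the schedule and the samples before round $t$, both $w_t$ and $z_t$ are determined, and $m_t$ has mean zero. Apply the smoothness inequality to $f(z_{t+1})$, take expectations, and sum over $t$:

$$\frac1T\sum_{t<T}\mathbb E\langle\nabla f(z_t),\nabla f(w_t)+e_t\rangle\le\frac\Delta{\alpha T}+\frac a2[\![\nabla f(w)+e+m]\!]^2.$$

The left side is at least $G^2-GW-Z[\![e]\!]$, and $Z[\![e]\!]\le W^2/4$. Because $\mathbb E\langle\nabla f(w_t),m_t\rangle=0$, the squared norm on the right is at most $(G+W)^2+2W[\![m]\!]+[\![m]\!]^2$.

Let $\Phi$ be the first square root in (9). By (26), $a[\![m]\!]\le\sqrt{2a}\,\Phi$. Using $a\le1/10$, we get

$$(1-a/2)G^2-1.1\,GW\le\Phi^2+\sqrt{0.2}\,W\Phi+0.3W^2\le(\Phi+0.55W)^2.$$

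So $y=(1-a/2)G$ satisfies $y^2-1.1Wy\le(\Phi+0.55W)^2$, which implies $y\le\Phi+1.65W$. Substituting (27) gives

$$(1-7\varepsilon)G\le\Phi+7\varepsilon\bar\sigma+2.3R,$$

and (9) follows. □

### B. Proof of Theorem 2

For the upper bound, apply Theorem 1 with $\alpha=\sqrt{2\Delta/(L\sigma_H^2\bar\Lambda_TT)}$. Since $\|\lambda\|^2\le\bar\Lambda_T\le1+4D$ and $F_0\le2L\Delta+\zeta^2$, we obtain

$$G^2\le\sqrt{2L\Delta\sigma_H^2\bar\Lambda_T/T}+O(T^{-3/4})$$

uniformly over the class. Finally, $\limsup_T\bar\Lambda_T\le\Lambda_+$.

For the lower bound, define

$$V=\sigma_H^2\Lambda_-,\qquad\alpha_*=\sqrt{\frac{2\Delta}{LVT}},\qquad E_*=\alpha_*LV=\sqrt{\frac{2L\Delta V}{T}}.$$

Fix $\delta\in(0,1/4)$. For all large $T$ and every $\alpha>0$, we construct a problem whose stochastic gradients are bounded by $\sigma+2\delta$ and for which

$$\min_{t<T}\mathbb E\|\nabla f(w_t)\|^2\ge(1-2\delta)\Big(E_*-\frac V{4T}\Big).\tag{28}$$

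Letting $\delta\to0$ then proves (10). For the bounded class, use the same problems with $\sigma=C-2\delta$.

In these problems all clients have the same loss. Sampling adds $\sigma\xi$ to the derivative in a coordinate $y$, where $\xi$ is a uniform random sign. Let $\phi_{\ell,\kappa}$ be the Huber function with $\phi_{\ell,\kappa}(0)=0$ whose derivative at $y$ is $\ell y$ clipped to $[-\kappa,\kappa]$.

*Step 1: The noise level on a quadratic.* Run the algorithm on $\ell y^2/2$. Put $a=\alpha\ell$ and $Y_t=\ell y_t$, and start from $Y_0=\sqrt{aV/2}$. We claim that, as $a\to0$ and uniformly in $t\ge0$,

$$|Y_t|_6=O(\sqrt a),\qquad\mathbb EY_t^2\ge(1-\delta-o(1))\,aV/2.\tag{29}$$

The implied constants do not depend on $\alpha$, $\ell$ or $T$.

Use the decomposition (23). Each $\nu_{k,r}$ with $r\ge0$ is now $\sigma$ times an average of $H$ independent signs. We first study the process

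$$U_0=Y_0,\qquad U_{t+1}=(1-a)U_t-an_t.$$

Given the schedule, $U_t-(1-a)^tY_0$ is a weighted sum of independent signs. Counting the pairs of rounds that use the same upload shows that its conditional variance is

$$a^2\sigma_H^2\sum_{s<t}(1-a)^{2(t-1-s)}A_s,$$

where

$$A_s=\sum_{k:\,r_k(s)\ge0}\lambda_k^2\Big(1+2\sum_{j=1}^{\tau_k(s)}(1-a)^j\Big).$$

By (20), $|A_s|_3=O(1)$, so this variance has $L^3$ norm $O(a)$. Khintchine's inequality gives $|U_t|_6=O(\sqrt a)$.

Next, $\sum_{j=1}^\tau(1-a)^j\ge\tau-a\tau^2$, and hence

$$\mathbb EA_s\ge\Lambda_s-O(a)-(2s+3)\rho_{s+1}.$$

There is therefore a fixed $t_0$ such that $\mathbb EA_s\ge(1-\delta)\Lambda_-$ for all $s\ge t_0$ and all small $a$. The variance formula gives

$$\mathbb EU_{t+1}^2=(1-a)^2\,\mathbb EU_t^2+a^2\sigma_H^2\,\mathbb EA_t.$$

For $t\le t_0$ and small $a$, we have $\mathbb EU_t^2\ge(1-a)^{2t_0}aV/2\ge(1-\delta)aV/2$. The recursion preserves this bound afterwards, because $(1-a)^2\ge1-2a$.

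It remains to show that $|Y_t-U_t|_6=O(a)$. Fix any horizon. Let $B$ and $\Gamma$ be the maxima of $|Y_t|_6$ and $|g_t|_6$ up to that horizon, both of which are finite.

Solving the linear local recursion shows that every local gradient in round $r$ is within $a(|Y_r|+\sigma)$ of $Y_r$. Thus $|b_{k,r}|\le a(|Y_r|+\sigma)$ for $r\ge0$. By (21) and (23),

$$|e_t|_6\le O(a)(1+B+\Gamma)+Y_0\,\rho_{t+1}^{1/6}.$$

Since $g_t=Y_t+e_t+n_t$ and $|n_t|\le\sigma$, it follows that $\Gamma=O(1+B)$.

Let $\tilde Y_t=Y_0-a\sum_{s<t}g_s$. By (4), $|\tilde Y_t-Y_t|_6\le a\mu\Gamma$. Moreover,

$$\tilde Y_{t+1}-U_{t+1}=(1-a)(\tilde Y_t-U_t)+a(\tilde Y_t-Y_t-e_t).$$

Unrolling this recursion and using $\sum_l\rho_l^{1/6}<\infty$ gives $|Y_t-U_t|_6=O(a)(1+B)$. Hence $B\le O(\sqrt a)+O(a)(1+B)$. We conclude that $B=O(\sqrt a)$ and $|Y_t-U_t|_6=O(a)$, whatever the horizon. This proves (29).

*Step 2: Step sizes $\alpha\le2\Delta/V$.* Take $f(x,y)=\phi_{L,\kappa}(x)+\phi_{\ell,\delta}(y)$, with

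$$\ell=L\min\Big\{1,\frac{2\alpha_*}\alpha\Big\},\qquad\kappa^2=\min\Big\{E_*,\frac{\Delta-\alpha V/4}{\alpha T+1/(2L)}\Big\}.$$

Then $a=\alpha\ell\le2\alpha_*L=O(T^{-1/2})$. Start from $x_0=\kappa/L+\kappa\alpha T$ and $\ell y_0=\sqrt{aV/2}$. The function is $L$-smooth, and its initial gap is at most

$$\kappa^2\big(\alpha T+1/(2L)\big)+\alpha V/4\le\Delta.$$

For large $T$ we have $\kappa\le\delta$, so the stochastic gradients are bounded by $\sigma+2\delta$.

The two coordinates evolve separately. The coordinate $x$ decreases by at most $\alpha\kappa$ per round, so its derivative equals $\kappa$ for all $t<T$.

Couple the coordinate $y$ with the quadratic run of Step 1. For small $a$, the two runs agree on the event $\max_{t<T}|Y_t|\le\delta/2$, because all local gradients then lie in $[-\delta,\delta]$. By (29) and Markov's inequality, the complement of this event has probability $O(Ta^3)=O(T^{-1/2})$. By Hölder's inequality, it contributes $O(aT^{-1/3})$ to $\mathbb EY_t^2$. For large $T$, uniformly in $\alpha$ and $t<T$, we conclude that

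$$\mathbb E\|\nabla f(w_t)\|^2\ge\kappa^2+(1-2\delta)\,aV/2.$$

If $\kappa^2=E_*$, then (28) holds. If $\alpha\ge2\alpha_*$, then $aV/2=E_*$ and (28) holds again. In the remaining case $\ell=L$, and $\alpha V/4\le2\delta\Delta$ for large $T$. With $\alpha'=\alpha+1/(2LT)$, the right side is then at least

$$(1-2\delta)\Big(\frac\Delta{\alpha'T}+\frac{\alpha'LV}2-\frac V{4T}\Big),$$

and the AM–GM inequality gives (28).

*Step 3: Step sizes $\alpha>2\Delta/V$.* Take $f(y)=\phi_{L,\kappa}(y)$ with $\kappa^2=2^HE_*$ and $y_0=\kappa/L$. Since $\kappa\to0$, for large $T$ we have

$$\kappa\le\min\{\delta,\sigma/2\},\qquad\frac{\kappa^2}{2L}\le\Delta,\qquad\alpha c_0\sigma\min_k\lambda_k\ge\frac{2\kappa}L.$$

Fix $t$ and condition on the schedule. If no client is served before round $t$, then $f'(y_t)=\kappa$. Otherwise, let $r<t$ be the last round with $S_r\ne\emptyset$. Choose $k\in S_r$, and condition on all samples except the $H$ signs of that upload.

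The outcomes "all signs positive" and "all signs negative" give uploads that differ by at least $2\sigma-2\kappa\ge\sigma$. No gradient is evaluated in rounds $r+1,\dots,t-1$, and all $c_j$ are nonnegative. The two values of $y_t$ therefore differ by at least $\alpha c_0\lambda_k\sigma\ge2\kappa/L$.

One of the two values thus has $|f'(y_t)|=\kappa$, and each outcome has probability $2^{-H}$. Hence $\mathbb Ef'(y_t)^2\ge E_*$, which completes the proof of (28). □

### C. Proof of Lemma 2

Fix $s\ge-1$ and condition on the history through round $s$. Let $\mathcal U_l$ be the set of clients unserved in rounds $s+1,\dots,s+l$, so that $|\mathcal U_0|=K$.

Under ABS, every member of $\mathcal U_l$ has waited longer than every non-member. The next round therefore serves as many connected members as possible, and $|\mathcal U_l|$ follows the chain (13). Taking $s=t-l$ and using the symmetry of ABS gives $\mathbb P(\tau_k(t)\ge l)=\mathbb EJ_l/K$.

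Under any causal policy, $|\mathcal U_{l+1}|\ge|\mathcal U_l|-\min\{N,B\}$, where $B$ is conditionally $\mathrm{Bin}(|\mathcal U_l|,p)$. The law of $j-\min\{N,\mathrm{Bin}(j,p)\}$ is stochastically increasing in $j$, since one more client raises the minimum by at most one. By induction, $|\mathcal U_l|$ stochastically dominates $J_l$. Thus $\sum_k\mathbb P(\tau_k(t)\ge l)\ge\mathbb EJ_l$ for $l\le t+1$, and summing over $l$ proves optimality.

For fairness, fix a client $k$. While $k$ is unserved, call a round *blocked* if at least $N$ other members of the current set $\mathcal U_l$ are connected. Each blocked round removes $N$ members, so there are at most $K/N$ such rounds.

In an unblocked round, $k$ is served whenever its link works. Whether a round is blocked depends only on the past and on the other links. Hence, for $l>K/N$,

$$\mathbb P(k\in\mathcal U_l)\le(1-p)^{l-K/N}\le e^{-\beta(l-K/N)}\le e^{1-\beta l},$$

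where we used $\beta\le p$ and $\beta\le N/K$. For $l\le K/N$ we have $\rho_l=1$, and there is nothing to prove. □

### D. Proof of Lemma 3

Lemma 2 gives $M_A\le M_R$. Since $d(J_l)\le d(K)=\beta K$, we have $\mathbb EJ_l\ge K(1-\beta l)_+$. The trapezoidal rule overestimates the integral of a convex function, so

$$M_A=\frac1K\sum_{l\ge0}(\mathbb EJ_l+\mathbb EJ_{l+1})\ge2\int_0^\infty(1-\beta x)_+\,dx=\frac1\beta.$$

If $p<1$, then $\mathbb EJ_l>0$ for all $l$, and the inequality is strict.

We next show that

$$(1-\delta_N)\min\{N,pj\}\le d(j)\le\min\{N,pj\}.\tag{30}$$

The upper bound is Jensen's inequality. For the lower bound, let $B\sim\mathrm{Bin}(j,p)$ and $x=pj$, so that $\mathbb E(B-x)_+\le\sqrt x/2$. There are three cases.

- If $x<N/2$, then $(B-N)_+\le(B-x)^2/(4(N-x))$, and so $x-d(j)\le x/(2N)\le\delta_Nx$.
- If $N/2\le x\le N$, then $x-d(j)\le\sqrt x/2\le\delta_Nx$.
- If $x>N$, then $d(j)\ge(N/x)\,\mathbb E\min\{x,B\}\ge N(1-1/(2\sqrt x))\ge(1-\delta_N)N$.

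This proves (30). The case $j=K$ gives the bounds on $\beta$.

Let $\psi(x)=\max\{1/p,x/N\}$. By (30), $\psi(j)\le j/d(j)\le\psi(j)/(1-\delta_N)$ for $j\ge1$. Define $\Sigma=\sum_{l\ge0}(J_l-J_{l+1})\psi(J_l)$. Since $\mathbb E[J_l-J_{l+1}\mid J_l]=d(J_l)$,

$$\mathbb E\Sigma\le\sum_{l\ge0}\mathbb EJ_l\le\frac{\mathbb E\Sigma}{1-\delta_N}.$$

The chain reaches zero almost surely. So $\Sigma$ is an upper Riemann sum, with mesh at most $N$, for $\int_0^K\psi(x)\,dx=KM_0/2$. Because $\psi$ is $(1/N)$-Lipschitz,

$$0\le\Sigma-\frac{KM_0}2\le\sum_l\frac{(J_l-J_{l+1})^2}{2N}\le\frac K2.$$

Substituting into $M_A=\frac2K\sum_{l\ge0}\mathbb EJ_l-1$ gives (15). □

### E. Proof of Theorem 5

Define $u_{k,t}$, $b_{k,t}$ and $\nu_{k,t}$ as in Appendix A for all clients, whether or not they are served. Let $I_{k,t}=\mathbf 1\{k\in S_t\}$ and $q_{k,t}=h_{k,t}-\nabla f_k(w_t)$. Under RS, $S_t$ is independent of the past and of the samples. From (18),

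$$g_t=\nabla f(w_t)+\sum_k\lambda_k\Big(1-\frac{I_{k,t}}\beta\Big)q_{k,t}+\frac1\beta\sum_k\lambda_kI_{k,t}\nu_{k,t}+\frac1\beta\sum_k\lambda_kI_{k,t}b_{k,t}.$$

The second and third terms have conditional mean zero. The third has second moment at most $v^2:=\sigma_H^2\|\lambda\|^2/\beta$.

Put $A^2=\sum_k\lambda_k[\![q_k]\!]^2$ and $B^2=\sum_k\lambda_k[\![b_k]\!]^2$. For large $T$, (22) gives $B=O(\alpha)(1+G)$. The triangle inequality and the smoothness inequality yield

$$[\![g]\!]\le G+v+\frac{A+B}\beta,\qquad G^2\le\frac\Delta{\alpha T}+\frac{\alpha L}2[\![g]\!]^2+\frac{GB}\beta.\tag{31}$$

The memory error obeys

$$q_{k,t+1}=\big[(1-\omega I_{k,t})q_{k,t}+\omega I_{k,t}\nu_{k,t}\big]+\big[\omega I_{k,t}b_{k,t}+\nabla f_k(w_t)-\nabla f_k(w_{t+1})\big].$$

The first bracket has second moment at most $(1-\omega\beta)|q_{k,t}|_2^2+\omega^2\beta\sigma_H^2$. Young's inequality with parameter $\omega\beta/2$ gives

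$$|q_{k,t+1}|_2^2\le\Big(1-\frac{\omega\beta}2\Big)|q_{k,t}|_2^2+2\omega^2\beta\sigma_H^2+\frac6{\omega\beta}\big(|b_{k,t}|_2^2+\alpha^2L^2|g_t|_2^2\big).$$

Average over $t$ and $k$, using $\sum_k\lambda_k\|q_{k,0}\|^2=F_0$. With $\omega=T^{-1/3}$ and $\alpha$ of order $T^{-1/2}$, this gives

$$A^2=O(T^{-1/3})\big(1+G^2+[\![g]\!]^2\big).$$

The first inequality in (31) now implies $[\![g]\!]\le(1+o(1))(G+v)$. The second then implies $G^2=O(\alpha)(1+G^2)$, so $G\to0$. Consequently $[\![g]\!]\le v+o(1)$ and $GB=o(\alpha)$. Substituting once more,

$$G^2\le\frac\Delta{\alpha T}+\frac{\alpha Lv^2}2+o(\alpha)=(1+o(1))\sqrt{\frac{2L\Delta v^2}T},$$

which is (19). The strict comparison follows from Theorem 4 and from $M_A>1/\beta$. □

## References

[1] C. Feng, A. Arafa, Z. Chen, M. Zhao, T. Q. S. Quek, and H. H. Yang, "Towards understanding federated learning over unreliable networks."

[2] H. H. Yang, A. Arafa, T. Q. S. Quek, and H. V. Poor, "Age-based scheduling policy for federated learning in mobile edge networks," in *Proc. IEEE ICASSP*, 2020.

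[3] M. Schmidt, N. Le Roux, and F. Bach, "Minimizing finite sums with the stochastic average gradient," *Math. Program.*, vol. 162, 2017.

[4] X. Gu, K. Huang, J. Zhang, and L. Huang, "Fast federated learning in the presence of arbitrary device unavailability," in *Proc. NeurIPS*, 2021.

[5] R. You and S. Pu, "FedSUM family: Efficient federated learning methods under arbitrary client participation," arXiv:2512.18275, 2025.

[6] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh, "SCAFFOLD: Stochastic controlled averaging for federated learning," in *Proc. ICML*, 2020.

[7] D. Jhunjhunwala, P. Sharma, A. Nagarkatti, and G. Joshi, "FedVARP: Tackling the variance due to partial client participation in federated learning," in *Proc. UAI*, 2022.

[8] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," arXiv:1801.01803, 2018.

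[9] Y.-P. Hsu, E. Modiano, and L. Duan, "Age of information: Design and analysis of optimal scheduling algorithms," in *Proc. IEEE ISIT*, 2017.

[10] Y. Sun, E. Uysal-Biyikoglu, and S. Kompella, "Age-optimal updates of multiple information flows," arXiv:1801.02394, 2018.

[11] A. Javani and Z. Wang, "Balancing client participation in federated learning using AoI," arXiv:2505.05099, 2025.

[12] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, vol. 23, no. 4, 2013.

[13] Y. Drori and O. Shamir, "The complexity of finding stationary points with stochastic gradient descent," in *Proc. ICML*, 2020.

[14] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan, "Perturbed iterate analysis for asynchronous stochastic optimization," *SIAM J. Optim.*, vol. 27, no. 4, 2017.

[15] K. Mishchenko, F. Bach, M. Even, and B. Woodworth, "Asynchronous SGD beats minibatch SGD under arbitrary delays," in *Proc. NeurIPS*, 2022.

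[16] K. Mishchenko, E. Gorbunov, M. Takáč, and P. Richtárik, "Distributed learning with compressed gradient differences," arXiv:1901.09269, 2019.

[17] C. Philippenko and A. Dieuleveut, "Bidirectional compression in heterogeneous settings for distributed or federated learning with partial participation: Tight convergence guarantees," arXiv:2006.14591, 2020.
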